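\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}

\title{Equilibrium Propagation from Three Equilibria:\\
A Proof of the Gradient Formula by the Trapezoid Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the gradient formula of Equilibrium Propagation,
due to Scellier and Bengio.
The proof compares three fixed points: the free one, the nudged one,
and the free one for a shifted parameter.
The energy differences along the sides of this triangle add up to zero.
When each difference is evaluated by the trapezoid rule, the resulting equation is the gradient formula.
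The argument needs no auxiliary function, no computation with derivatives of the fixed point,
and no theorem on the symmetry of second derivatives.
It proves the formula in its original generality.
It also gives a version in which the fixed points need not be unique, stable or differentiable.
\end{abstract}

\section{Introduction}

Equilibrium Propagation \citep{SB17} trains an energy-based model by letting it settle twice,
once freely and once under a small nudge of strength $\beta$ towards lower cost.
It rests on one theorem: the change in the parameter gradient of the energy between the two phases,
divided by $\beta$, tends to the gradient of the objective function.
Scellier and Bengio gave three proofs.
Their `concise proof' is the simplest one we know in the literature.
It substitutes the fixed point into the energy, differentiates the resulting function,
and appeals to the Schwarz--Young theorem to exchange two derivatives.
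Here we obtain the formula by adding three instances of the trapezoid rule.

In section \ref{sec:linear}, we show the idea on a linear Hopfield network,
where the trapezoid rule is exact.

In section \ref{sec:general}, we state the theorem for an arbitrary energy function
and compare the new proof with the concise one.
The complete proof is in Appendix \ref{app:proof}.
It takes half a page, and its tools are the definition of the derivative
and the fundamental theorem of calculus.

In section \ref{sec:related}, we discuss earlier derivations,
as well as the classical reciprocity argument from elasticity on which ours is modelled.

\section{The Linear Hopfield Model Revisited: Three Equilibria and a Triangle}
\label{sec:linear}

Take a network with state $s$, identity activation function,
and symmetric weights $W$ such that $I-W$ is positive definite.
Let the parameter $\theta$ be the bias of unit $i$, and let the cost be the activity of unit $k$.
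With a nudge of strength $\beta$, the total energy is
\[
  F(\theta,\beta,s)=\tfrac12\, s\cdot(I-W)s-\theta s_i+\beta s_k .
\]
Let $s^0$, $s'$ and $s^\beta$ be the states of least energy
at $(\theta,0)$, $(\theta+\beta,0)$ and $(\theta,\beta)$.
They define a triangle
\[
  p=(\theta,0,s^0),\qquad q=(\theta+\beta,0,s'),\qquad r=(\theta,\beta,s^\beta).
\]
Since $F$ is quadratic, its change along a side equals the average of its gradients at the two ends,
dotted with the displacement.
The gradient in $s$ is zero at every vertex, so the displacement of the state drops out:
\begin{align*}
  F(q)-F(p)&=-\tfrac{\beta}{2}\,(s^0_i+s'_i),\\
  F(r)-F(q)&=\tfrac{\beta}{2}\,(s'_i+s^\beta_i)+\tfrac{\beta}{2}\,(s'_k+s^\beta_k),\\
  F(p)-F(r)&=-\tfrac{\beta}{2}\,(s^\beta_k+s^0_k).
\end{align*}
Adding the three lines gives $s'_k-s^0_k=-(s^\beta_i-s^0_i)$.
The left side is the change in cost caused by shifting the bias.
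The right side is what Equilibrium Propagation measures at unit $i$.
For a general energy, the same three lines hold up to errors $o(\beta^2)$, which is enough.

\section{The Gradient Formula for General Energy Functions}
\label{sec:general}

\subsection{Total Energy and Objective Function}

We keep the setting of \citet{SB17}.
The data point is fixed throughout and is left out of the notation.
The total energy $F(\theta,\beta,s)$ depends on a parameter $\theta\in\mathbb R^m$,
an influence parameter $\beta\in\mathbb R$ and a state $s\in\mathbb R^n$.
It is assumed twice differentiable, meaning that $F$ and its gradient
$\nabla F=(F_\theta,F_\beta,F_s)$ are differentiable.
The energy and the cost are
\[
  E(\theta,s):=F(\theta,0,s),\qquad C(\theta,s):=F_\beta(\theta,0,s),
\]
the main case being $F=E+\beta C$.
Subscripts on $F$, $E$ and $C$ denote partial derivatives.
A \emph{fixed point} is a state $s_\theta^\beta$ such that
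\begin{equation}
  \label{eq:fixed}
  F_s\big(\theta,\beta,s_\theta^\beta\big)=0 .
\end{equation}
It is called \emph{free} if $\beta=0$ and \emph{nudged} otherwise.
The objective function is
\begin{equation}
  \label{eq:J}
  J(\theta):=C\big(\theta,s_\theta^0\big)=F_\beta\big(\theta,0,s_\theta^0\big).
\end{equation}

\subsection{The Gradient Formula}

\begin{theo}[Scellier and Bengio]
\label{thm:main}
Suppose that the fixed point, as a function of the parameter and the influence parameter,
is differentiable at $(\theta,0)$. Then
\begin{equation}
  \label{eq:main}
  \frac{\partial J}{\partial\theta}(\theta)
  =\lim_{\beta\to0}\frac{F_\theta\big(\theta,\beta,s_\theta^\beta\big)-F_\theta\big(\theta,0,s_\theta^0\big)}{\beta}.
\end{equation}
When $F=E+\beta C$, this is equivalent to
\begin{equation}
  \label{eq:main2}
  \frac{\partial J}{\partial\theta}(\theta)
  =C_\theta\big(\theta,s_\theta^0\big)
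  +\lim_{\beta\to0}\frac{E_\theta\big(\theta,s_\theta^\beta\big)-E_\theta\big(\theta,s_\theta^0\big)}{\beta}.
\end{equation}
\end{theo}

The proof is in Appendix \ref{app:proof}.
The limits are two-sided, the cost may depend on $\theta$,
and in Eq.~\ref{eq:main} the energy need not be affine in $\beta$.
Applying the theorem to $F(\theta,\beta_0+\beta,s)$ gives the corresponding identity
at any value $\beta_0$ of the influence parameter, which is Lemma 3 of \citet{SB17}.

Scellier and Bengio assume that the fixed point is continuously differentiable,
so Theorem \ref{thm:main} contains their statement.
They justify that assumption by the implicit function theorem,
at a minimum with positive definite Hessian.
Appendix \ref{app:fixed} checks the hypothesis of Theorem \ref{thm:main} directly at such a minimum,
so the implicit function theorem can be dispensed with too.

\subsection{Another View of the Formula}

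The proof compares two finite differences before any limit is taken.
It shows that, up to $o(\beta)$, a single nudge of size $\beta$ reproduces the effect
of shifting each parameter in turn by $\beta$.
In this form the result needs very little from the fixed points.

\begin{prop}
\label{prop:finite}
Let $s_\theta^0$ be a free fixed point and let $e\in\mathbb R^m$.
For small $\beta$, let $s^0_{\theta+\beta e}$ and $s_\theta^\beta$ be any fixed points
at distance $O(\beta)$ from $s_\theta^0$. Then
\[
  e\cdot\Big(F_\theta\big(\theta,\beta,s_\theta^\beta\big)-F_\theta\big(\theta,0,s_\theta^0\big)\Big)
  =J(\theta+\beta e)-J(\theta)+o(\beta).
\]
\end{prop}

Appendix \ref{app:proof} proves this along with the theorem.
Fixed points are required only when the shift or the nudge is applied alone.
For a toy example, take $E=\frac12s_1^2-\theta s_1$ and $C=s_1+\theta s_2$.
The state $(\theta-\beta,0)$ minimizes $E+\beta C$ when $\theta\beta=0$,
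and there is no fixed point when $\theta\beta\neq0$.
Proposition \ref{prop:finite} applies at $\theta=0$,
although the energy at the fixed point is not defined on any neighbourhood of the origin.

\subsection{Cross-Derivatives Vs the Trapezoid Rule}
\label{sec:vs}

Written in full, the concise proof of \citet{SB17} has four steps.
\begin{enumerate}
  \item Introduce $G(\theta,\beta):=F(\theta,\beta,s_\theta^\beta)$ on an open set.
  \item At every point of that set, differentiate through $s_\theta^\beta$ and use Eq.~\ref{eq:fixed}
    to get the envelope identities $G_\theta=F_\theta$ and $G_\beta=F_\beta$.
  \item Deduce from these identities that $G$ is twice differentiable.
    (Its definition does not show this, as $s_\theta^\beta$ has only one derivative.)
  \item Apply the Schwarz--Young theorem: the cross-derivatives of a twice differentiable function are equal.
\end{enumerate}
The exchange of limits, which is the substance of the formula, takes place inside step 4.
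The standard proof of that step forms a second difference over a square,
and estimates it in two ways by the mean value theorem and a linearization of the gradient
\citep[Section 8.12]{Dieudonne60}.

In fact the theorem quoted in step 4 is a special case of the formula being proved.
For $F(\theta,\beta,s)=f(\theta,\beta)+\frac12s^2$,
Eq.~\ref{eq:main} says exactly that the cross-derivatives of $f$ agree at $(\theta,0)$.
A proof of Theorem \ref{thm:main} must therefore either quote this work or do it.

If step 4 is counted as free, the two proofs occupy similar space on the page.
The saving appears when both are written out.
Our whole proof is about as long as a proof of step 4 alone, and steps 1 to 3 disappear.
The reason is that we work with $F$ itself along straight segments.
The trapezoid rule evaluates the gradient only at the endpoints, which is where Eq.~\ref{eq:fixed} holds,
so the states in between need not be equilibria.

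\section{Related Work}
\label{sec:related}

The earlier derivations of Theorem \ref{thm:main} known to us differentiate through the fixed point
and then invoke the symmetry of a matrix of second derivatives.
Table \ref{table:proofs} lists the ingredients of the three original proofs and of ours.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Concise & Explicit & Lagrangian & This paper\\
\hline
Auxiliary function & $G$ & none & Lagrangian & none\\
Computes with derivatives of $s_\theta^\beta$ & yes & yes & yes & no\\
Quotes symmetry of second derivatives & of $G$ & of $F$ & of $F$ & no\\
\hline
\end{tabular}
\caption{The proofs in Appendices A and B of \citet{SB17}, compared with the present one.}
\label{table:proofs}
\end{table}

\subsection{Link to the Envelope Argument}

The original argument is taken up again by \citet{SB19} and \citet{Scellier21}.
\citet{Litman25} starts from a free energy at positive temperature,
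and recovers the deterministic formula from the envelope identities along a smooth branch of equilibria.
The function $G$ has a use that our proof does not replace:
it shows that the update at finite $\beta$ is the exact gradient of a surrogate objective \citep{SEKK23}.

\subsection{Link to Implicit Differentiation}

A second route differentiates Eq.~\ref{eq:fixed} and expresses both sides of the formula through the Hessian.
It is the route of the explicit and Lagrangian proofs,
and it descends from recurrent back-propagation \citep{Almeida87,Pineda87}.
\citet{Lin26} give a recent derivation of this kind.
\citet{ZS22} review the subject as part of bilevel optimization.
In that field, \citet[Lemma 3.1]{Kwon23} bound the error at finite $\beta$,
under strong convexity and Lipschitz assumptions.

\subsection{Link to Reciprocity Theorems}

\citet{WM24} point out that the identity behind Equilibrium Propagation is equivalent to Onsager reciprocity.
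The closest ancestor of our proof is the reciprocal theorem of linear elasticity \citep{Maxwell64,Betti72},
of which the result of section \ref{sec:linear} is an instance.
Its textbook proof applies two loads in either order,
and computes the work at each stage as mean force times displacement.
The idea of balancing such terms around a closed loop comes from there.
The exactness of the trapezoid rule for quadratic functions is classical as well,
and is known in economics as the quadratic approximation lemma \citep{Diewert76}.

What we add is to run this argument on a small straight triangle in the joint space of parameters and states.
There it applies to any twice differentiable energy and yields Theorem \ref{thm:main} directly.
We are not aware of an earlier proof of the gradient formula along these lines.

\section{Discussion and Outlook}

The proof isolates three facts behind Equilibrium Propagation.
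The energy returns to its value around a loop, its gradient in the state vanishes at equilibrium,
and equilibria move by $O(\beta)$.
Stability of the fixed point matters only as a way to secure the last of these
and the existence of the gradient of $J$.

As in the original theorem, the energy has to be twice differentiable near the free fixed point.
This excludes a unit that sits exactly at a corner of the hard sigmoid.
It would be interesting to know what the triangle gives there,
once the reaction forces of the saturated units are kept in the three equations.

\appendix
\part*{Appendix}

\section{Proof of Theorem \ref{thm:main} by the Trapezoid Rule}
\label{app:proof}

\begin{lem}[Trapezoid rule]
\label{lem:trap}
Fix a point $p$. If $x$ and $y$ are at distance $O(\beta)$ from $p$ as $\beta\to0$, then
\[
  F(y)-F(x)=\tfrac12\big(\nabla F(x)+\nabla F(y)\big)\cdot(y-x)+o(\beta^2).
\]
\end{lem}

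\begin{proof}
Being differentiable at $p$, the map $\nabla F$ differs from an affine map by $o(\beta)$,
uniformly on the segment $[x,y]$.
The mean of an affine map over a segment is the average of its two end values, so
\[
  \int_0^1\nabla F\big(x+t(y-x)\big)\,dt=\tfrac12\big(\nabla F(x)+\nabla F(y)\big)+o(\beta).
\]
Take the scalar product with $y-x=O(\beta)$. The left side becomes $F(y)-F(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We treat one coordinate of $\theta$ at a time, so we may take $\theta$ to be a scalar. Put
\[
  p=\big(\theta,0,s_\theta^0\big),\qquad
  q=\big(\theta+\beta,0,s_{\theta+\beta}^0\big),\qquad
  r=\big(\theta,\beta,s_\theta^\beta\big).
\]
The hypothesis implies that $J$ is differentiable at $\theta$
and that $q$ and $r$ are at distance $O(\beta)$ from $p$.
Since $F_s=0$ at all three points, Lemma \ref{lem:trap} gives
\begin{align*}
  F(q)-F(p)&=\tfrac{\beta}{2}\big(F_\theta(p)+F_\theta(q)\big)+o(\beta^2),\\
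  F(r)-F(q)&=-\tfrac{\beta}{2}\big(F_\theta(q)+F_\theta(r)\big)
             +\tfrac{\beta}{2}\big(F_\beta(q)+F_\beta(r)\big)+o(\beta^2),\\
  F(p)-F(r)&=-\tfrac{\beta}{2}\big(F_\beta(r)+F_\beta(p)\big)+o(\beta^2).
\end{align*}
Add the three lines and divide by $\beta/2$:
\begin{equation}
  \label{eq:key}
  F_\theta(r)-F_\theta(p)=F_\beta(q)-F_\beta(p)+o(\beta).
\end{equation}
By Eq.~\ref{eq:J}, the right side is $J(\theta+\beta)-J(\theta)+o(\beta)$.
Dividing by $\beta$ and letting $\beta\to0$ gives Eq.~\ref{eq:main}.

When $F=E+\beta C$, we have
$F_\theta(r)=E_\theta(\theta,s_\theta^\beta)+\beta\,C_\theta(\theta,s_\theta^\beta)$,
and $C_\theta(\theta,s_\theta^\beta)\to C_\theta(\theta,s_\theta^0)$ by continuity.
So Eq.~\ref{eq:main} is equivalent to Eq.~\ref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Restrict the parameter to the line $t\mapsto\theta+te$.
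The claim is then Eq.~\ref{eq:key}, whose derivation used only that $F_s$ vanishes at $p$, $q$ and $r$,
and that $q$ and $r$ are at distance $O(\beta)$ from $p$.
\end{proof}

\section{Fixed Points Without the Implicit Function Theorem}
\label{app:fixed}

Appendix \ref{app:proof} does not depend on this appendix.
We include the following standard argument to show that the hypothesis of Theorem \ref{thm:main},
which \citet{SB17} assume, hides no difficulty.

\begin{prop}
\label{prop:fixed}
Suppose that $F_s(p)=0$ at $p=(\theta,0,s_\theta^0)$,
and that the Jacobian $H$ of $F_s$ with respect to $s$ at $p$ is positive definite.
Then for $(\theta',\beta)$ near $(\theta,0)$, the function $F(\theta',\beta,\cdot)$ has a local minimum
that tends to $s_\theta^0$ as $(\theta',\beta)\to(\theta,0)$.
Every choice of fixed points that tends to $s_\theta^0$ in this way is differentiable at $(\theta,0)$.
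\end{prop}

\begin{proof}
Write $\delta=(\theta'-\theta,\beta)$ and $u=s-s_\theta^0$.
Since $F_s$ is differentiable at $p$, there is a matrix $B$ such that
\begin{equation}
  \label{eq:lin}
  F_s(\theta',\beta,s)=Hu+B\delta+o\big(\norm{u}+\norm{\delta}\big).
\end{equation}
Choose $\mu>0$ with $u\cdot Hu\geq\mu\norm{u}^2$ for all $u$, and put $K=(\norm{B}+1)/\mu$.
For small $\delta\neq0$, on the sphere $\norm{u}=K\norm{\delta}$, Eq.~\ref{eq:lin} gives
\[
  u\cdot F_s\geq\norm{u}\big(\norm{\delta}-o(\norm{\delta})\big)>0 .
\]
Thus $F(\theta',\beta,\cdot)$ decreases as one moves inwards from this sphere.
Its minimum over the closed ball $\norm{u}\leq K\norm{\delta}$ is therefore attained in the interior,
and is the required local minimum.

Now take any fixed points with $u\to0$ as $\delta\to0$.
Eq.~\ref{eq:lin} gives
$\mu\norm{u}\leq\norm{Hu}\leq\norm{B}\norm{\delta}+o(\norm{u}+\norm{\delta})$,
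so $u=O(\norm{\delta})$.
Substituting this back into Eq.~\ref{eq:lin} yields $u=-H^{-1}B\delta+o(\norm{\delta})$,
which is differentiability at $(\theta,0)$.
\end{proof}

\end{document}
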